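# Optimal Learning Curves of Quantization-Aware Training in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**—Quantization-aware training sees its data only through a network with quantized weights and inputs. Existing theory analyzes particular update rules, chiefly the straight-through estimator (STE), and cannot tell which of their shortcomings are forced by quantization. We determine the smallest generalization error that one-pass training can reach in the high-dimensional limit, for every bit width. The setting is a multilayer teacher–student model with Gaussian inputs and a first layer of fixed width. The lower bound covers every surrogate gradient, range schedule and optimizer when the batch size grows, and coordinatewise optimizers at batch size one. Under a nondegeneracy condition on the teacher, an explicit algorithm attains it. For linear regression this algorithm is a straight-through update with a negative ridge coefficient. As one consequence, learning a noiseless linear teacher with $d$ binary weights through a one-bit forward pass has a sharp threshold at $(1+2/\pi)d$ examples.

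## I. INTRODUCTION

Large neural networks are increasingly stored and run with a few bits per weight and activation. To retain accuracy, the quantizer is often placed inside the training loop, which is called quantization-aware training (QAT). Rounding has no useful derivative, so QAT relies on surrogate gradients, above all the straight-through estimator (STE) [1]. Refinements include learned quantization ranges [2] and terms that pull latent weights toward the grid [3], [4].

Ichikawa, Kashiwamura and Sakata [5] asked how bit width and range shape learning. They derived high-dimensional equations for STE in linear regression with quantized weights and inputs, and closed them by assuming that the latent weights are Gaussian around the teacher. They found plateaus, non-monotone transients and raised error floors. The analysis of one rule, however, cannot decide whether such effects come from quantization or from the rule. For that, one needs the best learning curve that any training method can have at a given bit width.

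This paper finds that curve. However the gradients are processed, they reveal no more about a teacher weight than one Gaussian observation of it. The signal-to-noise ratio of this observation grows at a rate set by the quality of the current quantized forward pass. Low precision therefore both limits the final model and slows the acquisition of information.

### A. Contribution

- We characterize the joint laws of teacher and student weights that one-pass QAT can produce from $\alpha d$ examples (Theorems IV.3 and IV.4). The optimizer may have unlimited memory and computation.
- The optimal generalization error is the value of a finite-dimensional control problem. For a single-index teacher it is given by one integral (Theorems V.1 and V.2).
- We give an optimal algorithm. Its latent weights are asymptotically Gaussian around the teacher, so the closure assumed in [5] is exact for it.
- For teachers on the quantization grid, we obtain the sharp threshold for vanishing error in noiseless linear regression. A quantized forward pass costs at most a factor of two in data, and about $1.18$ for binary weights (Theorem VI.2).

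## II. RELATED WORK

### A. Theory of Quantized Training.

Known results concern descent properties of STE [6], its sample complexity for binary teachers [7], its bias toward low-loss basins [8], and its long-time behavior in deep networks [9]. Precision-dependent scaling laws have been derived for linear regression [10]. Like [5], these works fix the update rule. We know of no earlier sharp lower bound over QAT algorithms.

### B. Optimal Online Learning.

Kinouchi and Caticha [11] optimized the error signal of a perceptron rule, and Solla and Winther [12] analyzed Bayesian online learning, including binary teachers. Manoel et al. [13] gave a state evolution for mini-batch message passing and analyzed optimality among procedures that carry only coordinate marginals between batches. These methods use real-valued weights in the forward pass. Our algorithm is their idea with a quantized forward pass, and Theorem V.2 reduces to their fully online curve when quantization is removed. Particular online rules with clipped weights are studied in [14]. The main new ingredient here is the lower bound, which detects the cost of the quantized forward pass.

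### C. Lower Bounds for Gradient Methods.

Celentano, Montanari and Wu [15] proved the optimality of message passing among full-batch first-order methods with a fixed number of steps. Abbe et al. [16] showed that batch size and gradient precision govern the power of gradient methods, up to polynomial factors. Our proof uses three existing ideas: strong data processing as in distributed estimation [17], the duality between entropy subadditivity and Brascamp–Lieb inequalities [18], and the relative-entropy approach to mean-field limits [19].

## III. PROBLEM SETUP

### A. Notation.

We write $\|\cdot\|$ for the Euclidean norm of vectors, matrices and probability vectors, $\preceq$ for the semidefinite order, and $q^+$ for a pseudoinverse. The standard normal distribution function is $\Phi$. Distances between laws are bounded-Lipschitz distances. Constants $C,c$ do not depend on $d$, and $\tilde O$ hides powers of $\log d$. Logarithms are natural.

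### B. Data Model.

The teacher weights $w_1^*,\dots,w_d^*\in\mathbb R^k$ are i.i.d. from a sub-Gaussian law $P_0$ with $\rho=\mathbb E\,w^*w^{*\top}\succ0$. Given the teacher, examples are i.i.d. with
$$x\sim\mathcal N(0,I_d),\qquad z=d^{-1/2}\sum_i w_i^*x_i,\qquad y\sim P_{\rm out}(\cdot\mid z).$$
The label lies in a Euclidean space, and $\mathbb E[\|y\|^4\mid z]$ grows at most polynomially. The kernel $P_{\rm out}$ contains all later layers and any noise. No smoothness is assumed.

### C. Quantized Predictor.

The input quantizer $\psi$ is nondecreasing, nonconstant and finite-valued, with $\mathbb E\psi(x_i)=0$. Let $u_i=\psi(x_i)$, let $\nu$ be its law, and let $\bar x(u)=\mathbb E[x_i\mid u_i=u]$. Put
$$\kappa_\psi=\mathbb E\,x_iu_i,\qquad \sigma_\psi^2=\mathbb E\,u_i^2,\qquad e_f=\kappa_\psi^2/\sigma_\psi^2,\qquad e_b=\mathbb E\,\bar x(u_i)^2 .$$
The forward and backward efficiencies satisfy $0<e_f\le e_b<1$.

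The student has $K$ first-layer units with weights $v_i\in\Omega^K$, where $\Omega\subset\mathbb R$ is finite and $|\Omega|\ge2$. It computes
$$h=d^{-1/2}\sum_i v_iu_i,\qquad \hat y=f(\mathrm{fl}(h)).$$
The number format $\mathrm{fl}$ rounds each component to the nearest point of a finite set containing $0$. This set may be arbitrarily fine. The trainable map $f$ is arbitrary; it contains the weight range, the activation quantizers and all later layers. The *forward output* of an example is $o=(\mathrm{fl}(y),\mathrm{fl}(h))$, an element of a finite set $\mathcal O$.

The widths $k,K$, the laws $P_0,P_{\rm out}$, and $\psi,\Omega,\mathrm{fl}$ are fixed as $d\to\infty$.

### D. Training Algorithms.

**Definition III.1.** An algorithm uses each of $n=\lfloor\alpha d\rfloor$ examples once and returns weights $v$ and a map $f$. It may be randomized and may know $P_0$ and $P_{\rm out}$. It is of one of two kinds.

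**(M) Mini-batch.** The examples are split into $T$ batches of predetermined sizes, with average $B=n/T$. Before each batch the optimizer chooses $v$. It then receives the forward outputs of the batch and one $\ell$-bit message $G_i$ for each $i$. This message is any function of the $i$th quantized input coordinates of the batch, the forward outputs, and everything received in earlier batches. We require $\ell\ge1$ and $\ell(1+\log B)/B\to0$.

**(C) Coordinatewise.** The batch size is one. For $t\le n+1$, the weight $v_i^t$ is any function of $(u_i^s,o^s)_{s<t}$, and $v^{n+1}$ is returned. We require that, for some fixed $q_0>0$ and with probability tending to one, $d^{-1}\sum_iv_i^tv_i^{t\top}\succeq q_0I$ for all $t\le n$.

For any loss and surrogate derivative, the gradient in $v_i$ is $d^{-1/2}\sum_t\delta^tu_i^t$, where the backpropagated errors $\delta^t$ are determined by the forward outputs. Gradients of later layers are also determined by the forward outputs. Class (M) therefore contains SGD, Adam, matrix preconditioners and the methods of [2]–[4], with gradients stored at fixed precision and a batch size that grows arbitrarily slowly. Class (C) contains the update of [5], with $y$ and $h$ stored in the number format, as long as a positive fraction of the weights is nonzero.

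### E. Generalization Metric.

The generalization error is $\varepsilon_g=\mathbb E\|y-\hat y\|^2$, where only a fresh example is averaged over.

## IV. MICROSCOPIC DYNAMICS

This section describes which weight configurations training can reach.

**Definition IV.1.** The empirical measure is $\hat\mu=d^{-1}\sum_i\delta_{(w_i^*,v_i)}$. Let $\mathcal P$ be the compact set of laws of $(w^*,v)\in\mathbb R^k\times\Omega^K$ with first marginal $P_0$. For $\mu\in\mathcal P$, put $m=\mathbb E\,w^*v^\top$ and $q=\mathbb E\,vv^\top$. The *Gaussian model* of $\mu$ is
$$(z,h)\sim\mathcal N(0,\Sigma),\qquad \Sigma=\begin{pmatrix}\rho&\kappa_\psi m\\ \kappa_\psi m^\top&\sigma_\psi^2q\end{pmatrix},\qquad y\sim P_{\rm out}(\cdot\mid z).\tag{1}$$
In this model $\hat z=\mathbb E[z\mid h]$ has covariance $R=e_f\,mq^+m^\top\preceq e_f\rho$. Define
$$g=(\rho-R)^{-1}\mathbb E[z-\hat z\mid y,h],\qquad J(R)=\mathbb E\,gg^\top,\qquad \mathcal E(R)=\mathbb E\|y-\mathbb E[y\mid h]\|^2 .$$
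The last two quantities depend on $\mu$ only through $R$. We also denote them by $J(\mu)$ and $\mathcal E(\mu)$.

The matrix $J$ is the Fisher information that a label carries about a shift of $z$, given the student's preactivations.

**Definition IV.2.** For $\Gamma\succeq0$, let $Y_\Gamma=\Gamma w^*+\Gamma^{1/2}Z$, with an independent $Z\sim\mathcal N(0,I_k)$. Let $\mathcal M(\Gamma)\subset\mathcal P$ consist of the laws in which $v$ is a randomized function of $Y_\Gamma$. Set
$$\mathcal V(\Gamma)=\overline{\rm conv}\,\{N:\ 0\preceq N\preceq e_bJ(\mu)\text{ for some }\mu\in\mathcal M(\Gamma)\}.$$
A path $\Gamma(\cdot)$ on $[0,\alpha]$ is *admissible* if $\Gamma(0)=0$ and
$$\Gamma(\tau)-\Gamma(\tau')\in(\tau-\tau')\,\mathcal V(\Gamma(\tau))\qquad\text{for all }\tau'<\tau.\tag{2}$$
Let $\mathcal R(\alpha)$ be the union of the sets $\mathcal M(\Gamma(\alpha))$ over admissible paths.

Condition (2) is the integrated form of $\dot\Gamma\in\mathcal V(\Gamma)$.

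**Theorem IV.3 (Lower bound).** *For every algorithm of kind (M) or (C), the distance from the returned $\hat\mu$ to $\mathcal R(\alpha)$ tends to zero in probability.*

**Theorem IV.4 (Attainability).** *Suppose that $J(0)\succ0$, equivalently $\mathrm{Cov}(\mathbb E[z\mid y])\succ0$. Every neighborhood of a law in $\mathcal R(\alpha)$ contains a law $\mu'\in\mathcal P$ with the following property. For every sufficiently fine format, there is an algorithm of each kind for which $\hat\mu\to\mu'$ in probability.*

The proofs are in Appendices C and D. The first compares the true run with a model in which each coordinate has its own observation channel.

### A. The Optimal Update.

Let $p_\mu(o)$ be the probability of $o$ in the Gaussian model. Write the $L^2$ projection of the indicator of $o$ onto linear functions of $(z,h)$ as
$$p_\mu(o)\,\big(a_\mu(o)\cdot z+b_\mu(o)\cdot h\big),$$
with $a_\mu(o)=b_\mu(o)=0$ if $p_\mu(o)=0$. Since $z-\hat z$ is independent of $h$, we have $a_\mu(o)=\mathbb E[g\mid o]$. Hence
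$$J_{\rm fl}(\mu):=\mathbb E\,a_\mu a_\mu^\top\preceq J(\mu),$$
and $J_{\rm fl}(\mu)\to J(\mu)$ as the mesh of the format shrinks and its range grows.

The algorithm keeps latent weights $w_i\in\mathbb R^k$, initially zero, and runs in finitely many phases. At the start of a phase it quantizes $w_i$ to $v_i$ by a rule that realizes a prescribed law $\mu$. During the phase it performs
$$w_i^{t+1}=w_i^t+\frac{a_\mu(o^t)\,\bar x(u_i^t)}{\sqrt d}-\frac{\kappa_\psi}{d}\,\mathbb E[a_\mu b_\mu^\top]\,v_i.\tag{3}$$
The last term cancels the effect of $v_i$ on its own mean gradient. As a result, the empirical law of $(w_i^*,w_i)$ converges to that of $(w^*,Y_\Gamma)$ for a deterministic $\Gamma$.

## V. MACROSCOPIC DYNAMICS

**Theorem V.1 (Optimal learning curve).** *Let*
$$\varepsilon_*(\alpha)=\inf_{\mu\in\mathcal R(\alpha)}\mathcal E(\mu),$$
*and let $\delta>0$. Every algorithm has $\varepsilon_g\ge\varepsilon_*(\alpha)-\delta$ with probability tending to one. If $J(0)\succ0$ and the format is sufficiently fine, some algorithm of each kind has $\varepsilon_g\le\varepsilon_*(\alpha)+\delta$ with probability tending to one.*

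For $k=1$ the control problem has an explicit solution. Let $\hat w_\gamma=\mathbb E[w^*\mid Y_\gamma]$ and $\mathrm{mmse}(\gamma)=\mathbb E(w^*-\hat w_\gamma)^2$. Define
$$D(\gamma)=\mathrm{mmse}(\gamma)+\inf_{\omega\in\mathbb R^K}\mathbb E\min_{v\in\Omega^K}(\hat w_\gamma-\omega\cdot v)^2.\tag{4}$$

**Theorem V.2.** *Let $k=1$ and $J(0)>0$. Then*
$$\varepsilon_*(\alpha)=\mathcal E\big(e_f(\rho-D(\gamma))\big),\qquad\text{where}\qquad \alpha=\int_0^\gamma\frac{\mathrm dr}{e_b\,J\big(e_f(\rho-D(r))\big)}.\tag{5}$$

The proofs are in Appendix E. The weight bit width, the student width and the range enter only through the rounding term in (4). In particular, a greedy range schedule is optimal: at each time, choose the scale $\omega$ that rounds the current posterior means best.

## VI. RESULTS

We now take the linear model of [5], with $k=1$ and $y=z+\mathcal N(0,\sigma^2)$. Here $\mathcal E(R)=\sigma^2+\rho-R$ and $J=1/\mathcal E$. Equation (5) becomes
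$$\varepsilon_*(\alpha)=\varepsilon(\gamma):=\sigma^2+(1-e_f)\rho+e_fD(\gamma),\qquad e_b\,\alpha=\int_0^\gamma\varepsilon(r)\,\mathrm dr.\tag{6}$$

### A. Relation to STE

Let $K=1$. In the limit of fine formats, the optimal predictor is $\hat y=(\kappa_\psi/\sigma_\psi^2)\,\omega h$, and (3) reads
$$w_i^{t+1}=w_i^t-\frac1{\varepsilon(\gamma)}\left[\frac{\hat y^t-y^t}{\sqrt d}\,\bar x(u_i^t)-\frac{e_f}{d}\,\omega v_i\right].\tag{7}$$
Suppose that $\bar x(u)$ is proportional to $u$, as it is for symmetric two- and three-level quantizers. Then (7) is the STE update of [5] for the deployed weights $(\kappa_\psi/\sigma_\psi^2)\omega v_i$, with learning rate and ridge coefficient
$$\eta=\frac{\kappa_\psi}{\sigma_\psi^2\,\varepsilon(\gamma)},\qquad\lambda=-\sigma_\psi^2 .$$
The weight quantizer changes over time as prescribed by (4). For a Gaussian teacher, rewriting (7) in terms of $\hat w_\gamma$ gives a pull of the latent weight toward its quantized value. Corrections of this form were proposed in [3], [4].

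### B. Gaussian Teachers

Let $e_w=1-\inf_\omega\mathbb E\min_{v\in\Omega^K}(Z-\omega\cdot v)^2$ for $Z\sim\mathcal N(0,1)$. One binary unit has $e_w=2/\pi$.

**Proposition VI.1.** *Let $P_0=\mathcal N(0,1)$, $\bar e=e_we_f$ and $\varepsilon_\infty=1+\sigma^2-\bar e$. Then*
$$\varepsilon_*(\alpha)=\varepsilon_\infty+\frac{\bar e}{1+\gamma},\qquad e_b\,\alpha=\varepsilon_\infty\gamma+\bar e\log(1+\gamma).$$
*This curve is strictly decreasing and strictly convex. Moreover, $\varepsilon_*(\alpha)-\varepsilon_\infty\sim\bar e\,\varepsilon_\infty/(e_b\alpha)$ as $\alpha\to\infty$.*

For this teacher, quantization forces neither a plateau followed by a drop nor a non-monotone transient. In the forward pass, weight and input precision act only through the product $e_we_f$. This resembles the multiplicative capacity laws observed in [20].

### C. Teachers on the Grid

Let $\sigma=0$ and let $P_0$ be supported on $\Omega$, with entropy $H(P_0)$. To isolate the weight precision, allow arbitrarily fine input quantizers and define
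$$\alpha_c=\inf\{\alpha:\ \inf_\psi\varepsilon_*(\alpha)=0\}.$$

**Theorem VI.2.** *The threshold is $\alpha_c=\int_0^\infty D(\gamma)\,\mathrm d\gamma$. It satisfies $2H(P_0)\le\alpha_c\le4H(P_0)$ and tends to $2H(P_0)$ as $K\to\infty$. For $K=1$ and uniform $P_0$ on $\Omega=\{\pm1\}$,*
$$\alpha_c=1+\frac2\pi\approx1.637,\qquad\text{whereas}\qquad 2H(P_0)=2\log2\approx1.386 .$$

The gap is not caused by limited memory, since (3) stores $O(d)$ numbers for every fixed $K$. Width closes the gap because $K$ binary units can represent a grid with $2^K$ levels.

Some restriction like (M) or (C) is necessary. With batch size one and an unrestricted optimizer, the messages can contain the example itself. Least squares then gives arbitrarily small error for every $\alpha>1$ once the inputs and labels are stored finely enough.

## VII. CONCLUSION

We determined the optimal learning curve of one-pass QAT and an algorithm that attains it. The result separates the cost of quantization from the cost of a particular update rule. It is asymptotic, and the optimal algorithm uses the teacher's prior and output kernel. The lower bound holds without the condition $J(0)\succ0$, but we prove attainability only under it. Correlated inputs, repeated passes and first layers of growing width remain open.

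## APPENDIX A. USEFUL LEMMAS

We use the Gibbs variational formula
$$\log\mathbb E_Qe^F=\sup_P\{\mathbb E_PF-\mathrm{KL}(P\|Q)\}.\tag{8}$$
It implies $P(A)\log(1/Q(A))\le\mathrm{KL}(P\|Q)+\log2$ for every event $A$. Let $\nu_{\min}$ be the smallest atom of $\nu$.

**Lemma A.1.**

1. $R$ is continuous on $\mathcal P$.
2. On $\{0\preceq R\preceq e_f\rho\}$, both $J$ and $\mathcal E$ are continuous, $J$ is nondecreasing, and $\mathcal E$ is nonincreasing.
3. If $\Gamma'\preceq\Gamma$, then $\mathcal M(\Gamma')\subset\mathcal M(\Gamma)$. Every law in $\mathcal M(\Gamma)$ is within total variation distance $[\mathrm{tr}((\Gamma-\Gamma')\rho)]^{1/2}$ of $\mathcal M(\Gamma')$.

*Proof.* (1) For $\xi\in\mathbb R^k$,
$$\xi^\top(\rho-R/e_f)\xi=\min_\omega\mathbb E_\mu(\xi\cdot w^*-\omega\cdot v)^2,$$
which is upper semicontinuous. If $\mu_j\to\mu$, restrict the expectation under $\mu_j$ to those values of $v$ that have positive $\mu$-probability. This can only lower the minimum. The restricted quadratic forms are eventually uniformly nondegenerate on the span of those values, so their minima converge to the minimum for $\mu$.

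(2) Write $z=R^{1/2}Z+V^{1/2}Z'$ with $V=\rho-R\succ0$. The law of $(Z,z,y)$ is continuous in $R$ in total variation and has bounded fourth moments. By truncation, the minimum mean-square errors of $y$ given $Z$ and of $z$ given $(y,Z)$ are continuous. The first is $\mathcal E$, and
$$J=V^{-1}-V^{-1}\,\mathbb E\,\mathrm{Cov}(z\mid y,Z)\,V^{-1}.$$
For $R_1\preceq R_2$, write $z=\hat z_1+z'+z''$ with independent terms of covariances $R_1$, $R_2-R_1$ and $V_2$. Then $\mathbb E[V_2^{-1}z''\mid\hat z_1,z]=V_1^{-1}(z-\hat z_1)$, so $g_1=\mathbb E[g_2\mid y,\hat z_1]$. Jensen's inequality gives $J(R_1)\preceq J(R_2)$; for $k=1$ this is known from [21]. Additional conditioning lowers $\mathcal E$.

(3) Represent $Y_\Gamma$ as $Y_{\Gamma'}+Y'_{\Gamma-\Gamma'}$ with independent noises. The sum is sufficient for the pair, so $Y_{\Gamma'}$ is a randomized function of it. For the second claim, replace $Y'_{\Gamma-\Gamma'}$ by its noise term and apply Pinsker's inequality. ∎

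The next lemma says that short messages about different input coordinates are nearly independent given the forward outputs.

**Lemma A.2 (Decoupling).** Let $u\sim\nu^{\otimes d}$ and $o\in\mathcal O$ have any joint law $P$. Given laws $\nu_{i,o}\ge\nu/2$ on the support of $\nu$, put
$$\mathrm{err}=\sum_oP(o)\sum_i\|P(u_i=\cdot\mid o)-\nu_{i,o}\|^2.\tag{9}$$
Take $B$ independent copies $(u^t,o^t)$ and write $\mathbf o=(o^t)_t$. Let $G_i$ be an $\ell$-bit function of $(u_i^t)_t$ and $\mathbf o$. Let $Q_{G\mid\mathbf o}$ be the law of $G=(G_i)_i$ when the $u_i^t\sim\nu_{i,o^t}$ are drawn independently. Then
$$\mathbb E\,\mathrm{KL}(P_{G\mid\mathbf o}\|Q_{G\mid\mathbf o})\le C\big(\ell(1+\log B)+B\,\mathrm{err}\big),$$
where $C$ depends only on $\nu$ and $|\mathcal O|$.

*Proof.* The left side equals
$$\sum_i\mathbb E\,\mathrm{KL}(P_{G_i\mid\mathbf o}\|Q_{G_i\mid\mathbf o})+\sum_iI(G_i;G_{<i}\mid\mathbf o).$$
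The first sum is at most $CB\,\mathrm{err}$, by data processing and $\mathrm{KL}\le\chi^2$.

For the second sum we need a one-letter bound. Let $M-U-W$ be a Markov chain in which every value of $U$ has probability at least $\beta$. Then
$$\frac{P(M,W)}{P(M)P(W)}-1=\sum_u\frac{(P(u\mid M)-P(u))(P(u\mid W)-P(u))}{P(u)}.$$
Applying $\mathrm{KL}\le\chi^2$, Cauchy–Schwarz and Pinsker's inequality gives
$$I(M;W)\le4\beta^{-2}I(M;U)\,I(U;W).\tag{10}$$

Fix $i$. Put $U_t=u_i^t$, $W_t=u_{<i}^t$ and $M_t=(G_i,W_{<t},(o^s)_{s\ne t})$. Given $o^t$, the chain $M_t-U_t-W_t$ is Markov. The chain rule and the independence of the examples give
$$I(G_i;G_{<i}\mid\mathbf o)\le I(G_i;(W_t)_t\mid\mathbf o)=\sum_tI(M_t;W_t\mid o^t),\tag{11}$$
$$\sum_tI(M_t;U_t\mid o^t)\le\sum_tI(G_i;U_t,W_t\mid U_{<t},W_{<t},\mathbf o)\le\ell\log2 .$$
Since $U_t$ also has bounded entropy,
$$\iota_i(o):=P(o)\sum_tI(M_t;U_t\mid o^t=o)\le C\min\{\ell,BP(o)\}.$$

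Suppose that some value of $u_i$ has probability below $\nu_{\min}/4$ given $o$. Then the norm in (9) is at least $\nu_{\min}/4$, and this $o$ contributes at most $\iota_i(o)\le CBP(o)$ to (11). All such pairs $(i,o)$ together contribute at most $CB\,\mathrm{err}$.

By (10), every other pair contributes at most $C\iota_i(o)\,I_o(u_i;u_{<i})$, where $I_o$ is mutual information under $P(\cdot\mid o)$. Finally,
$$\sum_iI_o(u_i;u_{<i})+\sum_i\mathrm{KL}(P_{u_i\mid o}\|\nu)=\mathrm{KL}(P_{u\mid o}\|\nu^{\otimes d})\le\log\frac1{P(o)},\tag{12}$$
and $\min\{1,Bx\}\log(1/x)\le1+\log B$ for $0<x\le1$. Summing over $o$ completes the proof. ∎

**Lemma A.3.** Let $P\le M\nu^{\otimes d}$ be a law with marginals $P_i$, and let $\nu_i\ge\nu/2$ be laws on the support of $\nu$. There is $C_0=C_0(M,\nu)\ge1$ such that, for all positive functions $\phi_i$,
$$\mathbb E_P\prod_i\phi_i(u_i)^{1/C_0}\le\exp\Big(\sum_i\|P_i-\nu_i\|^2\Big)\prod_i(\mathbb E_{\nu_i}\phi_i)^{1/C_0}.$$

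*Proof.* Let $X$ be the vector of indicators $\mathbf 1\{u_i=u\}$, indexed by $(i,u)$. For every unit vector $\xi$, Hoeffding's inequality gives
$$P\big(|\xi\cdot(X-\mathbb E_{\nu^{\otimes d}}X)|>r\big)\le2Me^{-r^2/2}.$$
Hence $\xi\cdot(X-\mathbb E_PX)$ is sub-Gaussian under $P$, with a constant that depends only on $M$. By (8), every law $P'$ satisfies $\sum_i\|P_i'-P_i\|^2\le C\,\mathrm{KL}(P'\|P)$. Normalize $\mathbb E_{\nu_i}\phi_i=1$. Then
$$\mathbb E_{P'}\sum_i\log\phi_i\le\sum_i\mathrm{KL}(P_i'\|\nu_i)\le\frac2{\nu_{\min}}\sum_i\|P_i'-\nu_i\|^2\le C_0\Big(\mathrm{KL}(P'\|P)+\sum_i\|P_i-\nu_i\|^2\Big).$$
Divide by $C_0$ and apply (8) again. ∎

## APPENDIX B. PROOF OF THE LOCAL FIELD EXPANSION

Call a teacher *typical* if $\max_i\|w_i^*\|\le\log d$ and its empirical law is within $o(1)$ of $P_0$ in the 2-Wasserstein distance. The $o(1)$ is chosen so that this event has probability tending to one. From now on the true run is conditioned on it.

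A *state* is a typical teacher together with student weights. Every sequence of states has a subsequence along which $\hat\mu$ converges, with its second moments, to some $\mu\in\mathcal P$. For $\|a\|,\|b\|\le\log d$, define
$$\nu_i^{a,b}(u)=\nu(u)\Big[1+d^{-1/2}\big((a\cdot w_i^*)\,\bar x(u)+(b\cdot v_i)\,u\big)\Big].$$
For large $d$ this is a probability law, and it is at least $\nu/2$.

**Lemma B.1.** Consider states with $\hat\mu\to\mu$, and one fresh example.

1. $P(o)\to p_\mu(o)$. The same holds conditionally on $(u_i,u_j)$, uniformly in $i,j$.
2. With $\nu_{i,o}=\nu_i^{a_\mu(o),b_\mu(o)}$, the quantity (9) tends to zero.
3. For fixed $f$, the error $\varepsilon_g$ converges to its value in the Gaussian model. Moreover, $\liminf\inf_f\varepsilon_g\ge\mathcal E(\mu)$.

*Proof.* Write $X_d=(z,h)=\sum_iX_{d,i}$, where $X_{d,i}=d^{-1/2}(w_i^*x_i,v_iu_i)$. By Lyapunov's theorem, $X_d$ converges in law to the Gaussian vector $X$ of (1).

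The conditional probability of $o$ given $X_d$ has the form $F(z,h)=\chi(z)\mathbf 1_{\mathcal C}(h)$, with $\chi$ bounded and $\mathcal C$ a rounding cell. The law of $z$ is Gaussian and converges in total variation. The boundary of $\mathcal C$ lies in hyperplanes that miss the origin, so it is null for every centered Gaussian. Hence, for each $\delta>0$, there is a smooth bounded $\tilde F$ with bounded derivatives such that
$$\limsup\|(F-\tilde F)(X_d)\|_{L^2}\le\delta,\qquad\|(F-\tilde F)(X)\|_{L^2}\le\delta .$$
Conditioning on $(u_i,u_j)$ multiplies the first bound by at most $1/\nu_{\min}$ and changes $\mathbb E\tilde F(X_d)$ by $\tilde O(d^{-1/2})$. This proves (1).

The Hájek projection $\Pi F=\sum_i(\mathbb E[F\mid x_i]-\mathbb EF)$ is an $L^2$ contraction. Taylor expansion gives
$$\mathbb E[\tilde F(X_d)\mid x_i]-\mathbb E\tilde F(X_d)=\mathbb E\nabla\tilde F(X_d)\cdot X_{d,i}+r_i,$$
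where the $r_i$ are independent and centered, with $\mathbb Er_i^2=\tilde O(d^{-2})$. By Gaussian integration by parts, $\mathbb E\nabla\tilde F(X)\cdot X$ is the linear projection of $\tilde F(X)$. It is within $\delta$ of the linear projection of $F(X)$. Therefore
$$\limsup\big\|\Pi F(X_d)-p_\mu(o)\,(a_\mu(o),b_\mu(o))\cdot X_d\big\|_{L^2}\le2\delta .$$
Let $\delta\to0$ and condition the $i$th summand on $u_i$. This yields
$$\sum_i\mathbb E\Big(P(o\mid u_i)-P(o)-\frac{p_\mu(o)}{\sqrt d}\big((a_\mu(o)\cdot w_i^*)\bar x(u_i)+(b_\mu(o)\cdot v_i)u_i\big)\Big)^2\to0 .$$
Bayes' rule now gives (2) for outputs with $p_\mu(o)>0$. By (12) and Pinsker's inequality, each remaining output contributes at most $2P(o)\log(1/P(o))\to0$.

For (3), the same approximation and the moment assumption show that $P(h\in\mathcal C)$, $\mathbb E[y\mathbf 1_{\mathcal C}(h)]$ and $\mathbb E[\|y\|^2\mathbf 1_{\mathcal C}(h)]$ converge to their Gaussian values. This proves the first claim. It also shows that $\inf_f\varepsilon_g$ converges to $\mathbb E\|y-\mathbb E[y\mid\mathrm{fl}(h)]\|^2\ge\mathcal E(\mu)$. ∎

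## APPENDIX C. PROOF OF THE LOWER BOUND

All estimates are uniform over deterministic algorithms, so we fix the random seed. Let $v^t$ be the weights used on example $t$, let $v^{n+1}$ be the returned weights, and let $\hat\mu^t$ be their empirical measure. We first analyze a reference model, then transfer the result to each kind of algorithm, and finally pass to the limit.

### A. The Reference Model.

A *script* is a deterministic sequence $\mathsf s=(o^t,a^t,b^t)_{t\le n}$ with $\|a^t\|,\|b^t\|\le\log d$. Let $P_{0,d}$ be $P_0$ conditioned on $\|w^*\|\le\log d$. Under the law $Q_{\mathsf s}$, the teacher weights are i.i.d. from $P_{0,d}$ and the algorithm receives the scripted outputs. Given the past, the inputs $u_i^t\sim\nu_i^{a^t,b^t}$ are independent. Define
$$\zeta_i^t=\frac{d^{-1/2}\,\bar x(u_i^t)\,a^t}{1+d^{-1/2}(b^t\cdot v_i^t)u_i^t},\qquad Y_i^t=\sum_{s<t}\zeta_i^s,\qquad\Gamma_i^t=\sum_{s<t}\zeta_i^s\zeta_i^{s\top},\qquad\Gamma^t=\frac{e_b}d\sum_{s<t}a^sa^{s\top}.$$
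Given the inputs before time $t$, the teacher weights are independent. The posterior of $w_i^*$ is proportional to
$$P_{0,d}(\mathrm dw)\prod_{s<t}(1+w\cdot\zeta_i^s)=P_{0,d}(\mathrm dw)\exp\Big(w\cdot Y_i^t-\tfrac12w^\top\Gamma_i^tw+\tilde O(d^{-1/2})\Big).\tag{13}$$
Write $\langle\cdot\rangle_i^t$ for expectation under this posterior.

We use a countable family of *tests*. For each box $\mathcal B$ with rational corners, the first kind is
$$S^t=\frac1d\sum_i\int_{\mathcal B}\Big[e^{\mathrm i\theta\cdot w_i^*+\mathrm i\xi\cdot(Y_i^t-\Gamma^tw_i^*)+\mathrm i\,\mathrm{tr}\,\Xi(\Gamma_i^t-\Gamma^t)+\frac12\xi^\top\Gamma^t\xi}-\mathbb E_{P_0}e^{\mathrm i\theta\cdot w^*}\Big]\mathrm d\theta\,\mathrm d\xi\,\mathrm d\Xi .$$
For sines and cosines $\phi,\varphi$ with rational frequency vectors, the second kind is
$$S^t=\frac1d\sum_i\big(\phi(w_i^*)-\langle\phi\rangle_i^t\big)\,\varphi(Y_i^t,v_i^t).$$

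**Lemma C.1.** For every test and all $L,\delta>0$, there is $c>0$ such that $Q_{\mathsf s}(|S^t|>\delta)\le e^{-cd}$ for large $d$. The bound is uniform over scripts and times with $\mathrm{tr}\,\Gamma^t\le L$.

*Proof.* For the second kind, condition on the inputs before time $t$. They determine $Y^t$ and $v^t$, so Hoeffding's inequality applies.

For the first kind, put $A=e_ba^sa^{s\top}/d$. Given the past,
$$\mathbb E\,\zeta_i^s=Aw_i^*+\tilde O(d^{-3/2}),\qquad\mathbb E\,\zeta_i^s\zeta_i^{s\top}=A+\tilde O(d^{-3/2}).$$
Step $s$ therefore multiplies the $i$th exponential by a factor with conditional mean $1+\tilde O(d^{-3/2})$. The factor differs from its mean by at most $C\|a^s\|/\sqrt d$, and the exponentials are bounded on $\mathcal B$.

Thus $S^t-S^1$ is $\tilde O(d^{-1/2})$ plus a martingale indexed by $(s,i)$, with increments bounded by $C\|a^s\|d^{-3/2}$. The squares of these bounds sum to at most $CL/d$. Apply Azuma's inequality to this martingale and Hoeffding's inequality to $S^1$. ∎

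**Proposition C.2.** For each algorithm, a random script and tests can be defined jointly with the true teacher and weights so that the following hold in probability, uniformly in $t$.

1. $S^t\to0$ for every test.
2. $\Gamma^t-(e_b/d)\sum_{s<t}N^s\to0$ for some uniformly bounded matrices $N^s\succeq0$.
3. There are $\mu^t\in\mathcal P$ with $\mathrm{dist}(\mu^t,\hat\mu^t)\to0$ and $N^t\preceq J(\mu^t)+o(1)I$.

In both cases below, $N^t$ is the conditional mean of $a^ta^{t\top}$ given the teacher and the past of the true run. The difference in (2) is then a martingale with increments $\tilde O(1/d)$, so it tends to zero uniformly.

### B. Proof for Mini-Batch Algorithms.

Enumerate the rational-valued maps $(a,b):\mathcal O\to\mathbb R^{k+K}$. Let $\mathcal N_d$ be initial segments that grow to infinity so slowly that $|\mathcal N_d|\le B$ and all their values have norm at most $\log d$.

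Call a map *$\delta$-good* for a state if two conditions hold:

- The quantity (9), with $\nu_{i,o}=\nu_i^{a(o),b(o)}$, is at most $\delta$.
- $\mathbb E\,a(o)a(o)^\top\preceq J(\mu)+\delta I$ for some $\mu\in\mathcal P$ within $\delta$ of $\hat\mu$.

There is $\delta_d\to0$ such that every state has a $\delta_d$-good map in $\mathcal N_d$. Otherwise, take counterexamples for a fixed $\delta$, along which $\hat\mu\to\mu$. By Lemma B.1, a fixed rational approximation of $(a_\mu,b_\mu)$ is eventually $\delta$-good, which is a contradiction.

For each batch, choose the first good map and set $(a^t,b^t)=(a,b)(o^t)$. This gives (3) and the boundedness in (2). In particular, $\mathrm{tr}\,\Gamma^{n+1}\le L$ with probability tending to one, for a fixed $L$.

The *transcript* consists of the teacher and, for each batch, the chosen map, the outputs and the messages. Let $P$ be its true law. To define $Q$, first draw a script, independently for each batch. The map is uniform on $\mathcal N_d$. The histogram of the outputs is uniform among all histograms, and their order is uniform given the histogram. Then run $Q_{\mathsf s}$.

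We bound $\mathrm{KL}(P\|Q)$ by the chain rule. The teacher contributes $o(1)$. In a batch of size $B_j$, the map contributes at most $\log B$. The outputs contribute at most $|\mathcal O|\log(B_j+1)$, because they are conditionally i.i.d. under $P$. Lemma A.2 bounds the contribution of the messages. By concavity of the logarithm,
$$\mathrm{KL}(P\|Q)\le o(1)+CT\ell(1+\log B)+Cn\delta_d=o(d).$$

Extend $P$ by drawing auxiliary inputs from their conditional law under $Q$ given the transcript, and compute the tests from these inputs. This leaves the divergence unchanged. By Lemma C.1, the event that $|S^t|>\delta$ at some time with $\mathrm{tr}\,\Gamma^t\le L$ has $Q$-probability at most $(n+1)e^{-cd}$. By (8), its $P$-probability tends to zero. This proves (1). ∎

### C. Proof for Coordinatewise Algorithms.

Let $\Sigma^t$ be the matrix (1), formed from $\rho$ and the moments $m,q$ of $\hat\mu^t$. Since $e_f<1$, for large $d$ it lies in a fixed compact convex set $\mathcal K$ of positive definite matrices as long as $q\succeq q_0I$.

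Write $p_\Sigma,a_\Sigma,b_\Sigma$ for the quantities of Section IV-A. An output with $p_\Sigma(o)=0$ has $\chi=0$ almost everywhere, so it never occurs and we discard it. For the other outputs, $p_\Sigma(o)$ is bounded below on $\mathcal K$. Differentiating the Gaussian density shows that $p_\Sigma,a_\Sigma,b_\Sigma$ are Lipschitz there.

Define the script recursively from the outputs. Let $\bar\Sigma^t$ be the Euclidean projection of $\mathbb E_{Q_{\mathsf s}}\Sigma^t$ onto $\mathcal K$. It depends only on the script before time $t$. Set
$$(a^t,b^t)=(a_{\bar\Sigma^t},b_{\bar\Sigma^t})(o^t).$$
These coefficients are bounded. From the first time at which $q\succeq q_0I$ fails, modify the run by drawing $o^t\sim p_{\bar\Sigma^t}$ and independent $u_i^t\sim\nu_i^{a^t,b^t}$. This changes the law of the run by $o(1)$ in total variation. Call the modified law $P$.

With the teacher included in the past, define
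$$r^t=\sum_i\big\|P(u_i^t=\cdot\mid\text{past},o^t)-\nu_i^{a^t,b^t}\big\|^2,\qquad\tilde r^t=\mathrm{KL}\big(P(o^t=\cdot\mid\text{past})\,\|\,p_{\bar\Sigma^t}\big).$$
Both vanish once the modification starts. Before it, Lemma B.1, compactness and the Lipschitz bounds give, uniformly in $t$,
$$r^t+\tilde r^t\le o(1)+C\|\Sigma^t-\bar\Sigma^t\|^2\le o(1)+C\|\Sigma^t-\mathbb E_{Q_{\mathsf s}}\Sigma^t\|^2.\tag{14}$$

Let $\tilde P$ be the law that draws $o^t\sim p_{\bar\Sigma^t}$ at every step and otherwise uses the conditional laws of $P$. Up to time $t$,
$$\mathrm{KL}(P\|\tilde P)=\sum_{s<t}\mathbb E_P\,\tilde r^s .$$
Under $\tilde P$ the outputs evolve autonomously. Conditioning on the entire script therefore changes neither the teacher's law nor the input kernels.

Let $F_i^t$ be real functions of $w_i^*$ and $(u_i^s,o^s)_{s<t}$ with $|F_i^t|\le C(1+\|w_i^*\|)$. Put $\bar F_i^t=F_i^t-\mathbb E_{Q_{\mathsf s}}F_i^t$ and $\Delta^t=d^{-1}\sum_i\bar F_i^t$. For $\beta\in\mathbb R$, define
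$$\phi_i^s=\mathbb E_{Q_{\mathsf s}}\big[e^{C_0\beta\bar F_i^t}\mid w_i^*,u_i^1,\dots,u_i^{s-1}\big].$$
Because the algorithm is coordinatewise, $\phi_i^s$ is the average of $\phi_i^{s+1}$ over $u_i^s\sim\nu_i^{a^s,b^s}$.

Before the modification, the law of $u^s$ given the past and $o^s$ is at most $M\nu^{\otimes d}$ for a fixed $M$, since output probabilities are bounded below. Lemma A.3, or Jensen's inequality after the modification, shows that
$$\prod_i(\phi_i^s)^{1/C_0}\exp\Big(-\sum_{s'<s}r^{s'}\Big)$$
is a supermartingale under $\tilde P(\cdot\mid\mathsf s)$. The teacher's law is at most $2P_{0,d}^{\otimes d}$, and the $\bar F_i^t$ are uniformly sub-Gaussian under $Q_{\mathsf s}$. Jensen's inequality at $s=1$ therefore gives
$$\mathbb E_{\tilde P}\exp\Big(\beta d\,\Delta^t-\sum_{s<t}r^s\Big)\le2e^{C_1\beta^2d}.$$
Average over $\beta\sim\mathcal N(0,1/(4C_1d))$ and sum over times up to $t$ to obtain
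$$\mathbb E_{\tilde P}\exp\Big(\frac d{8C_1}\max_{s\le t}(\Delta^s)^2-\sum_{s<t}r^s\Big)\le3t .$$
By (8) and (14),
$$\mathbb E_P\max_{s\le t}(\Delta^s)^2\le o(1)+\frac Cd\sum_{s<t}\mathbb E_P\|\Sigma^s-\mathbb E_{Q_{\mathsf s}}\Sigma^s\|^2.\tag{15}$$

Each entry of $\Sigma^t-\mathbb E_{Q_{\mathsf s}}\Sigma^t$ has the form $\Delta^t$. Gronwall's inequality thus shows that the right side of (15) is $o(1)$ for all $t\le n+1$.

Now apply (15) to the real and imaginary parts of a test. Its mean under $Q_{\mathsf s}$ tends to zero uniformly by Lemma C.1, so (1) follows. Also, $\max_{t\le n}\|\Sigma^t-\bar\Sigma^t\|\to0$ in probability. Choose $\mu^t\in\mathcal P$ within $o(1)$ of $\hat\mu^t$ in the 2-Wasserstein distance. Lemma B.1 gives $N^t=J_{\rm fl}(\mu^t)+o(1)$, which proves (3). ∎

### D. Proof of Theorem IV.3.

There are countably many tests. By a diagonal argument, there are events of probability tending to one such that all limits in Proposition C.2 hold along every sequence of outcomes in these events. Fix such a sequence. It suffices to show that every limit point of $\hat\mu^{n+1}$ lies in $\mathcal R(\alpha)$.

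*Step 1: if $t=t_d$, $\Gamma^t\to\Gamma$ and $\hat\mu^t\to\mu$, then $\mu\in\mathcal M(\Gamma)$.* Consider the empirical law of
$$(w_i^*,\ Y_i^t-\Gamma^tw_i^*,\ \Gamma_i^t-\Gamma^t).$$
By the tests of the first kind, its characteristic function converges weak-$*$ in $L^\infty$ to that of $P_0\otimes\mathcal N(0,\Gamma)\otimes\delta_0$. Fourier transforms of integrable functions are dense among continuous functions vanishing at infinity. Hence the laws converge weakly.

Let $(w^*,Y,v)$ be a limit point of the empirical law of $(w_i^*,Y_i^t,v_i^t)$. Then $(w^*,Y)$ has the law of $(w^*,Y_\Gamma)$, whose posterior is proportional to $P_0(\mathrm dw)e^{w\cdot Y-w^\top\Gamma w/2}$. This posterior is continuous in $(Y,\Gamma)$, and (13) approximates it locally uniformly. The tests of the second kind therefore give
$$\mathbb E\big[(\phi(w^*)-\mathbb E[\phi(w^*)\mid Y])\,\varphi(Y,v)\big]=0 .$$
Thus $w^*$ and $v$ are independent given $Y$, as claimed.

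*Step 2: the limiting path is admissible.* By Proposition C.2(2) and the Arzelà–Ascoli theorem, $\Gamma^{\lfloor\tau d\rfloor+1}$ converges uniformly, along a subsequence, to a nondecreasing Lipschitz path $\Gamma(\tau)$.

Fix $\tau$ and times $t_d\le\tau d$. By Step 1 and Lemma A.1, every limit point $(\mu,N)$ of $(\hat\mu^{t_d},N^{t_d})$ satisfies $\mu\in\mathcal M(\Gamma(\tau))$. By Proposition C.2(3), it also satisfies $0\preceq N\preceq J(\mu)$. Hence
$$\max_{t\le\tau d}\mathrm{dist}\big(e_bN^t,\mathcal V(\Gamma(\tau))\big)\to0 .$$
Averaging over $\tau'd<t\le\tau d$ gives (2). Step 1 with $t=n+1$ then places every limit point of $\hat\mu^{n+1}$ in $\mathcal M(\Gamma(\alpha))\subset\mathcal R(\alpha)$. ∎

## APPENDIX D. PROOF OF ATTAINABILITY

Say that the latent weights have *level* $\Gamma$ if the empirical law of $(w_i^*,w_i)$ converges in probability to that of $(w^*,Y_\Gamma)$. Zero weights have level $0$.

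**Lemma D.1.** At level $\Gamma$, any $\mu\in\mathcal M(\Gamma)$ can be realized as the limit of $\hat\mu$. Running (3) for $\beta d+O(1)$ examples then gives level $\Gamma+\beta e_bJ_{\rm fl}(\mu)$.

*Proof.* Approximate the kernel from $Y_\Gamma$ to $v$ in $L^1$ by continuous kernels, improving the approximation slowly with $d$. Apply it independently to each $w_i$. The empirical law of $(w_i^*,w_i,v_i)$ then converges to that of $(w^*,Y_\Gamma,v)$.

Condition on this state. Let $G_i=d^{-1/2}\sum_ta_\mu(o^t)\bar x(u_i^t)$, summed over the phase. Since $\mathbb E[\bar x(u_i)u_i]=\kappa_\psi$, Lemma B.1(2) gives
$$\frac1d\sum_i\Big\|\mathbb EG_i-\beta e_bJ_{\rm fl}(\mu)\,w_i^*-\beta\kappa_\psi\mathbb E[a_\mu b_\mu^\top]\,v_i\Big\|^2\to0 .$$
By Lemma B.1(1) and the central limit theorem, the centered pair $(G_i,G_j)$ converges to two independent $\mathcal N(0,\beta e_bJ_{\rm fl}(\mu))$ vectors, uniformly over $i\ne j$. Chebyshev's inequality turns this into convergence of empirical averages of bounded Lipschitz functions.

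The last term of (3) removes the part of $\mathbb EG_i$ that depends on $v_i$. In the limit, the phase thus adds to $Y_\Gamma$ a copy of $Y_{\beta e_bJ_{\rm fl}(\mu)}$ with independent noise. ∎

*Proof of Theorem IV.4.* Let $\Gamma(\cdot)$ be admissible and let $\mu\in\mathcal M(\Gamma(\alpha))$. Choose $\Lambda$ with $e_bJ\preceq\Lambda I$ everywhere, and an integer $L$ with $Le_bJ(0)\succeq3\Lambda I$. Take a large integer $M$ and put $\delta=\alpha/M$. By Lemma A.1(3), some $\mu'\in\mathcal M(\Gamma(\alpha-L\delta))$ lies in the given neighborhood of $\mu$.

For $1\le j\le M-L$, condition (2) provides finitely many laws $\mu_{jr}\in\mathcal M(\Gamma(j\delta))$ and durations $\beta_{jr}$ with $\sum_r\beta_{jr}=\delta$, such that for all sufficiently fine formats
$$\Gamma(j\delta)-\Gamma((j-1)\delta)\preceq\sum_r\beta_{jr}\,e_bJ_{\rm fl}(\mu_{jr})+\frac{\Lambda\delta}MI .$$
By continuity of $J$, we may assume that each $\mu_{jr}$ gives positive probability to every $v\in\Omega^K$.

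Begin with a phase of duration $L\delta$ in which the $v_i$ are independent and uniform. For fine formats this gives a level of at least $2\Lambda\delta I$. Then run the phases $(\mu_{jr},\beta_{jr})$ in order of $j$. Before block $j$, the level is at least
$$\Gamma((j-1)\delta)+\Lambda\delta I\succeq\Gamma(j\delta),$$
so Lemma D.1 applies to every phase. The total duration is $\alpha$, and the final level is at least $\Gamma(\alpha-L\delta)$. We can therefore return weights that realize $\mu'$.

This algorithm is coordinatewise. Its Gram matrices are nondegenerate because $\Omega^K$ spans $\mathbb R^K$, so it is of kind (C). For kind (M), treat each phase as one batch. Round $G_i$ to $\lceil\log d\rceil$ bits, with growing range and shrinking mesh, which changes no weak limit. ∎

## APPENDIX E. PROOFS OF THE LEARNING CURVES

*Proof of Theorem V.1.* The lower bound follows from Theorem IV.3, Lemma B.1(3) and the continuity of $\mathcal E$ on $\mathcal P$. For the upper bound, apply Theorem IV.4 near a law that almost attains the infimum. Take $f=\mathbb E[y\mid\mathrm{fl}(h)]$ in the Gaussian model of $\mu'$. Its error in that model tends to $\mathcal E(\mu')$ as the format is refined, and Lemma B.1(3) applies. ∎

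*Proof of Theorem V.2.* For $\mu\in\mathcal M(\gamma)$,
$$\rho-R/e_f=\min_\omega\mathbb E(w^*-\omega\cdot v)^2=\mathrm{mmse}(\gamma)+\min_\omega\mathbb E(\hat w_\gamma-\omega\cdot v)^2 .$$
Hence the supremum of $R$ over $\mathcal M(\gamma)$ is $e_f(\rho-D(\gamma))$. By Lemma A.1, $\mathcal V(\gamma)=[0,s(\gamma)]$, where $s(\gamma)=e_bJ(e_f(\rho-D(\gamma)))$ is positive, bounded and nondecreasing.

Every admissible path satisfies $\dot\gamma\le s(\gamma)$ almost everywhere, so $\int_0^{\gamma(\alpha)}\mathrm dr/s(r)\le\alpha$. The inverse of $\gamma\mapsto\int_0^\gamma\mathrm dr/s(r)$ is admissible and gives equality. Monotonicity and continuity of $\mathcal E$ now yield (5). ∎

*Proof of Proposition VI.1.* Here $\hat w_\gamma\sim\mathcal N(0,\gamma/(1+\gamma))$, so $D(\gamma)=1-e_w\gamma/(1+\gamma)$. Substitution in (6) gives the two formulas and the asymptotics. Furthermore,
$$\frac{\mathrm d\varepsilon_*}{\mathrm d\alpha}=-\frac{\bar e\,e_b}{(1+\gamma)\big(\varepsilon_\infty(1+\gamma)+\bar e\big)},$$
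which is negative and strictly increasing. ∎

*Proof of Theorem VI.2.* Drawing the first component of $v$ from the posterior of $w^*$ shows that $\mathrm{mmse}\le D\le2\,\mathrm{mmse}$. For a finitely supported law, the I-MMSE relation [22] gives $\int_0^\infty\mathrm{mmse}(\gamma)\,\mathrm d\gamma=2H(P_0)$. Hence $\int_0^\infty D$ lies between $2H(P_0)$ and $4H(P_0)$.

If $\alpha<\int_0^\infty D$, choose $\gamma_0$ with $\int_0^{\gamma_0}D=\alpha$. Since $D$ is nonincreasing, $D(\gamma_0)>0$. In (6) we have $\varepsilon\ge D$ and $e_b\le1$. Therefore $\gamma\le\gamma_0$ and $\varepsilon_*(\alpha)\ge D(\gamma_0)$ for every $\psi$.

If $\alpha>\int_0^\infty D$, refine $\psi$ so that $e_f,e_b\to1$. Every fixed $\gamma$ is then eventually reached, so $\inf_\psi\varepsilon_*(\alpha)\le\inf_\gamma D(\gamma)=0$. This proves the formula for $\alpha_c$.

As $K\to\infty$, the sets $\{\omega\cdot v:v\in\Omega^K\}$ can be made arbitrarily dense in any bounded interval. Thus $D\to\mathrm{mmse}$, and dominated convergence gives $\alpha_c\to2H(P_0)$.

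For one binary unit, the best choice is $v=\mathrm{sign}\,Y_\gamma$, and
$$D(\gamma)=1-\big(1-2\Phi(-\sqrt\gamma)\big)^2=4\Phi(-\sqrt\gamma)-4\Phi(-\sqrt\gamma)^2 .$$
For independent standard normals $Z_1,Z_2$,
$$\int_0^\infty\Phi(-\sqrt\gamma)\,\mathrm d\gamma=\mathbb E(Z_1)_+^2=\frac12 .$$
In polar coordinates,
$$\int_0^\infty\Phi(-\sqrt\gamma)^2\,\mathrm d\gamma=\mathbb E\big(\min\{Z_1,Z_2\}\big)_+^2=\frac2\pi\int_0^{\pi/4}\sin^2\vartheta\,\mathrm d\vartheta=\frac14-\frac1{2\pi}.$$
Therefore $\alpha_c=2-(1-2/\pi)=1+2/\pi$. ∎
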